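\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{Local training of the MMD-penalized multi-marginal Monge problem\\ is consistent exactly on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano and Saito proposed to compute multi-marginal Monge maps by gradient training of the transport cost plus maximum mean discrepancy penalties. This loss is not convex, and their theory concerns its global minimizers. For quadratic costs on a weighted graph, we determine when local training suffices. If the graph is a tree and the targets are smooth and positive, then all approximate second-order stationary points of the empirical loss converge to the Monge solution, in every dimension. If the graph contains a cycle, then for some smooth positive planar densities the loss has local minimizers that fit the marginals and whose excess cost does not vanish. For the barycenter cost, we restore convergence by adding one learned marginal.
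\end{abstract}

\section{Introduction}\label{sec:1}

The purpose of this paper is to decide when local optimization of a kernel-penalized loss solves the multi-marginal Monge problem. Let $\mu_1,\ldots,\mu_N$ be probability measures on $\R^d$, and let $G$ be a connected graph on $\{1,\ldots,N\}$. Fix weights $w_{ij}=w_{ji}$, positive on the edges of $G$ and zero otherwise, and put
\[
 c(x)=\frac12\sum_{i<j}w_{ij}|x_i-x_j|^2,\quad x\in(\R^d)^N,\qquad w_i=\sum_jw_{ij}.
\]
The problem is
\begin{equation}\label{eq:monge}
 \inf\Big\{\int c(T_1,\ldots,T_N)\,d\mu_1:\ T_1=\mathrm{id},\ T_i\sharp\mu_1=\mu_i\Big\}.
\end{equation}
Its Kantorovich relaxation minimizes $\int c\,d\pi$ over all plans, that is, measures $\pi$ with marginals $\mu_i$.

Nakano and Saito \cite{NS} replace the constraints in \eqref{eq:monge} by maximum mean discrepancy (MMD) penalties, represent the maps by neural networks, and take gradient steps. They prove that almost \emph{global} minimizers of the population loss satisfy the constraints in the limit. For $N=2$, convergence of the cost of such minimizers is shown in \cite{SN}; see also \cite{CEL}. Since the loss is not convex, these results do not describe what training finds. There is a second gap in \cite{NS}: the theorem is stated for the complete graph, while the experiments use the path on three vertices. The choice of graph turns out to be decisive. In the regime of small kernel bandwidth and large penalty weights, we prove the following.
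\begin{enumerate}
\item[(i)] If $G$ is a tree and the targets have smooth positive densities, then every approximate second-order stationary point of the empirical loss is close to the solution of \eqref{eq:monge}, both in cost and as a map (Theorem~\ref{thm:1}). This covers the output of randomly initialized gradient descent on the last layer of a wide network. Fitting the marginals is part of the conclusion.
\item[(ii)] If $G$ contains a cycle, then (i) fails for every choice of edge weights, already in the plane (Theorem~\ref{thm:2}). In particular, it fails for the cost $\sum_{i<j}|x_i-x_j|^2$ for every $N\ge3$.
\item[(iii)] For this last cost, which yields Wasserstein barycenters, convergence is restored by one extra marginal whose target is learned (Theorem~\ref{thm:3}).
\end{enumerate}
Thus local training is consistent for all such marginals if and only if $G$ is a tree. The results are asymptotic, without a rate, and the error of the map is measured at the training points.

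Known guarantees for related dynamics need further hypotheses. Those for MMD descent in \cite{AKSG,Kang} impose conditions along the trajectory and involve no transport cost. The flow of \cite{DLV} converges to the two-marginal Monge map, but it is constrained to gradients of convex functions and needs a convexity assumption, such as log-concavity of the target. On the negative side, \cite[Example 3.1]{ABCM} gives a barycenter problem with several critical points, using four marginals with disconnected supports. The optimality criteria of \cite{ZP} place assumptions on the critical point itself. Theorem~\ref{thm:2} shows that smoothness and positivity of the data do not suffice. Existence and stability of Monge solutions for graph costs are studied in \cite{GS,PV,HZ}. Those questions have a different answer, since the complete graph is well behaved for both.

Section~\ref{sec:2} collects the facts on embeddings that we need, and Section~\ref{sec:3} describes the algorithm and its stationary points. Sections~\ref{sec:4}, \ref{sec:5} and \ref{sec:6} prove (i), (ii) and (iii), respectively.

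\section{Hilbert space embeddings with small bandwidth}\label{sec:2}

Throughout, $\kappa\in C^2(\R^d)$ is an even probability density whose Fourier transform $\hat\kappa$ has no zeros and which satisfies $\kappa+|\nabla\kappa|+|D^2\kappa|\le Ce^{-2\alpha|z|}$ for some $\alpha>0$. For any function $\psi$, write $\psi_\eps=\eps^{-d}\psi(\cdot/\eps)$. The MMD of the kernel $(\kappa_\eps*\kappa_\eps)(z-z')$ is
\[
 \gamma_\eps(\mu,\nu)=\|\kappa_\eps*(\mu-\nu)\|_{L^2};
\]
see \cite{Sri}. Gaussian kernels and sufficiently smooth Mat\'ern kernels are of this form. We put $\omega(z)=e^{-\alpha|z|}$ and fix a smooth even probability density $\vartheta$ supported in the unit ball.

The first lemma says that a measure whose embedding is bounded in $H^1$ is equidistributed at the scale of the kernel. Commutator estimates of a similar kind underlie the blob method \cite{LM,CCP}.

\begin{lem}\label{lem:1}
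Let $\eps=\eps_n\to0$, and let $\rho=\rho^n$ be probability measures such that $r=\kappa_\eps*\rho$ is bounded in $H^1$. Then $\omega_\eps*\rho$ is bounded in $L^2$, and $\vartheta_{\tau\eps}*\rho-r\to0$ in $L^2$ for each $\tau\in(0,1)$. Moreover, there are $\delta_n\to0$ such that
\begin{equation}\label{eq:comm}
 \|\nabla\kappa_\eps*(\chi\rho)-\chi\nabla r-r\,(\kappa_\eps*\nabla\chi)\|_{L^2}\le\delta_n\|\nabla\chi\|_\infty,\qquad\chi\in C_c^\infty.
\end{equation}
\end{lem}

\begin{proof}
The function $p=(1+|z|)^{-d-1}$ satisfies $p\le Cp*\kappa$. Hence $\|\psi_\eps*\rho\|_{L^2}\le C\|\psi/p\|_\infty\|r\|_{L^2}$, which gives the first claim. If $\hat\psi\in C_c^\infty$, then $|\hat\psi(\xi)/\hat\kappa(\xi)-\hat\psi(0)|\le C|\xi|$, so Plancherel's theorem gives
\[
 \Big\|\psi_\eps*\rho-r\int\psi\Big\|_{L^2}\le C\eps\|\nabla r\|_{L^2}.
\]
Such $\psi$ are dense in the Schwartz space, and the second claim follows by approximating $\vartheta_\tau$.

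Let $\|\nabla\chi\|_\infty=1$. The function in \eqref{eq:comm} has the value $\int h_z(z')\,(\rho(dz')-r(z)\,dz')$ at $z$, where $h_z(z')=\nabla\kappa_\eps(z-z')(\chi(z')-\chi(z))$. We have $|h_z|+\eps|\nabla h_z|\le C\omega_\eps(z-\cdot)$. Replacing $\rho$ first by $\vartheta_{\tau\eps}*\rho$ and then by $r$, we bound this value by a constant times
\[
 \tau\,\omega_\eps*\rho(z)+\omega_\eps*|\vartheta_{\tau\eps}*\rho-r|(z)+\int\omega_\eps(z')|r(z-z')-r(z)|\,dz'.
\]
This bound does not depend on $\chi$, and its $L^2$ norm is at most $C\tau+o(1)$. Let $\tau\to0$.
\end{proof}

The second lemma is a form of Allard's strong constancy lemma; compare \cite{DR}.

\begin{lem}\label{lem:2}
Let $u^n$ be bounded in $L^1\cap L^p$ for some $p>1$. Suppose that $|\int u^n\nabla\chi|\le C\|\chi\|_\infty+\delta_n\|\nabla\chi\|_\infty$ for all $\chi\in C_c^\infty$, where $\delta_n\to0$. Then $\{u^n\}$ is precompact in $L^1_{\rm loc}$.
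\end{lem}

\begin{proof}
By the Hahn--Banach theorem, $\nabla u^n=M^n+\dv E^n$ for measures with total variations $\|M^n\|\le C$ and $\|E^n\|\le C\delta_n$. After a mollification that changes $u^n$ by $o(1)$ in $L^1$, these measures lie in $L^1\cap L^2$, and
\[
 u^n=(1-\Delta)^{-1}(u^n-\dv M^n)-(1-\Delta)^{-1}\dv\dv E^n.
\]
The kernel of $(1-\Delta)^{-1}$ and its gradient are integrable, so the first term is precompact in $L^1_{\rm loc}$. The second tends to zero in measure, by the weak $(1,1)$ bound for Mikhlin multipliers. The $L^p$ bound turns local convergence in measure into convergence in $L^1_{\rm loc}$.
\end{proof}

\section{Algorithm and stationary points}\label{sec:3}

\subsection{Learning algorithm}

For each $i$, let $X_i^1,\ldots,X_i^n$ be i.i.d.\ with law $\mu_i$ and empirical measure $\hat\mu_i$. A \emph{configuration} is a family $y=(y^1,\ldots,y^n)$ of points of $(\R^d)^N$ with $y_1^\ell=X_1^\ell$. It records the network outputs $y_i^\ell=T_i(X_1^\ell)$. Let $\pi_y$ be its empirical measure, with marginals $\rho_i$. The loss is
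\[
 F(y)=\int c\,d\pi_y+\sum_{i=2}^N\frac{\lambda_i}2\gamma_\eps(\rho_i,\hat\mu_i)^2 .
\]
Since $G$ is connected, the form $c(x)+|x_1|^2$ is positive definite, so $F$ is coercive. We call $y$ \emph{$\eta$-stationary} if
\[
 n|\nabla F(y)|^2\le\eta^2,\qquad n\nabla^2F(y)\ge-\eta I,
\]
where derivatives are taken in the variables $y_i^\ell$ with $i\ge2$. Local minimizers are $0$-stationary.

\begin{rem}
The unbiased estimator used in \cite{NS} equals $\frac n{n-1}\gamma_\eps(\rho_i,\frac{n-1}n\hat\mu_i)^2$ up to a term independent of $y$. The factors tending to one do not affect any proof below.
\end{rem}

The next statement is standard; the use of a wide last layer follows \cite{NH}.

\begin{prop}\label{prop:1}
Let $\kappa$ be Gaussian and $T_i(z)=\theta_i\sigma(z)$, where $\sigma:\R^d\to\R^D$ represents fixed hidden layers and $\theta_i\in\R^{d\times D}$. Suppose that $\sigma(X_1^1),\ldots,\sigma(X_1^n)$ are linearly independent. Run gradient descent in $\theta$ with a constant step smaller than $1/\sup\|\nabla_\theta^2F\|$, from an initial point that has a density. Then almost surely the iterates converge, and the limiting configuration is $0$-stationary.
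\end{prop}

\begin{proof}
The map $\theta\mapsto(y_i^\ell)_{i\ge2}$ is linear and onto. The iterates move orthogonally to its kernel and decrease $F$, so they are bounded. Bounded gradient descent on an analytic function converges to a critical point \cite{AMA}. The initial points that lead to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee}. Surjectivity transfers both conditions to $y$.
\end{proof}

\subsection{Optimality conditions}

For $i\ge2$, put
\[
 r_i^n=\kappa_\eps*\rho_i,\qquad a_i^n=\kappa_\eps*\hat\mu_i,\qquad g_i^n=\lambda_i(r_i^n-a_i^n),\qquad f_i^n=\kappa_\eps*g_i^n .
\]
The gradient of $nF$ in $y_i^\ell$ is $\nabla_ic(y^\ell)+\nabla f_i^n(y_i^\ell)$. So an $\eta$-stationary configuration satisfies
\begin{equation}\label{eq:first}
 \sum_{i\ge2}\int|\nabla_ic(x)+\nabla f_i^n(x_i)|^2\,d\pi_y\le\eta^2 .
\end{equation}
Next move a single point $x$ of the configuration in a direction $v\in(\R^d)^N$ with $v_1=0$. Its self-interaction contributes $n^{-1}\sum_i\lambda_i\|v_i\cdot\nabla\kappa_\eps\|_{L^2}^2$ to the second derivative of $nF$. Therefore
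\begin{equation}\label{eq:second}
 2c(v)+\sum_{i\ge2}v_i\cdot D^2f_i^n(x_i)v_i\ge-\Big(\eta+\frac{C\max_i\lambda_i}{n\eps^{d+2}}\Big)|v|^2 .
\end{equation}

\section{Convergence result}\label{sec:4}

We identify a measure with its density and work under the following conditions.
\begin{enumerate}
\item[(A1)] $\mu_1$ is absolutely continuous and has a finite second moment.
\item[(A2)] For $i\ge2$, $\mu_i$ is a positive $C^\infty$ density with a finite second moment, and $(1+|z|)\nabla\mu_i\in L^2$.
\item[(A3)] The bandwidth $\eps=\eps_n$ and the tolerance $\eta_n$ tend to zero, and $n\eps_n^{d+2}\to\infty$.
\item[(A4)] As $h\searrow0$, each $\lambda_i^h\to\infty$, and for $i\ne j$ the ratio $\lambda_i^h/\lambda_j^h$ tends to $0$ or $\infty$.
\end{enumerate}

\begin{rem}
Any law with a finite second moment satisfies (A2) after an arbitrarily small Gaussian noise is added.
\end{rem}

\begin{rem}
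One may take $\lambda_i^h=h^{-i}$. The condition on the ratios is used only to prevent mass from escaping to infinity, in Step (ii) of the proof of Proposition~\ref{prop:3}. We do not know whether it can be dropped.
\end{rem}

If $G$ is a tree, composing Brenier maps along the paths from vertex $1$ gives a tuple $T^*$ that couples every edge optimally. By Brenier's theorem \cite[Theorem 2.12]{Vil}, $T^*$ is the unique solution of \eqref{eq:monge}, and $\pi^*=T^*\sharp\mu_1$ is the unique optimal plan. We write $W_2$ for the quadratic Wasserstein distance.

\begin{thm}\label{thm:1}
Let $G$ be a tree and assume {\rm(A1)--(A4)}. For every $\delta>0$ there is $h_0>0$ with the following property. If $\lambda=\lambda^h$ with $h<h_0$, then with probability tending to one as $n\to\infty$, every $\eta_n$-stationary configuration satisfies
\begin{equation}\label{eq:main}
 W_2(\pi_y,\pi^*)\le\delta,\qquad\frac1n\sum_{\ell=1}^n|y^\ell-T^*(X_1^\ell)|^2\le\delta .
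\end{equation}
\end{thm}

In particular, the transport cost converges to the optimal value, and \eqref{eq:main} applies to the output of gradient descent in Proposition~\ref{prop:1}.

The proof passes to the limit in \eqref{eq:first} and \eqref{eq:second}, first in $n$ and then in $h$. Both passages are valid for every connected graph. Let $\mathcal L(\lambda)$ be the set of probability measures $\pi$ with a finite second moment, first marginal $\mu_1$ and other marginals $r_i\in H^1$, such that the functions $f_i=\lambda_i(r_i-\mu_i)$ satisfy
\begin{gather}
 \nabla_ic(x)+\nabla f_i(x_i)=0\quad\pi\text{-a.e.},\qquad i\ge2,\label{eq:L1}\\
 2\int c\big(0,\xi_2(x_2),\ldots,\xi_N(x_N)\big)\,d\pi-\sum_{i\ge2}\int\nabla f_i\cdot\dv(r_i\,\xi_i\otimes\xi_i)\ge0\label{eq:L2}
\end{gather}
for all $\xi_i\in C_c^\infty(\R^d;\R^d)$.

\begin{prop}\label{prop:2}
Assume {\rm(A1)--(A3)}, fix $\lambda$, and suppose that
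\begin{equation}\label{eq:data}
 W_2(\hat\mu_1,\mu_1)+\sum_{i\ge2}\Big(\|a_i^n-\mu_i\|_{L^2}+\|(1+|z|)\nabla(a_i^n-\mu_i)\|_{L^2}\Big)\to0 .
\end{equation}
If $\pi^n$ are empirical measures of $\eta_n$-stationary configurations, then a subsequence converges in $W_2$ to an element of $\mathcal L(\lambda)$.
\end{prop}

\begin{proof}
Constants may depend on $\lambda$, and we omit the index $i$ where possible.

Step (i). We derive a priori bounds. By \eqref{eq:second}, $D^2f^n\ge-CI$ on the support of $\rho$. Also
\[
 \int\Delta f^n\,d\rho=-\int\nabla g^n\cdot\nabla r^n=-\lambda\|\nabla r^n\|_{L^2}^2+\lambda\int\nabla a^n\cdot\nabla r^n .
\]
So $\nabla r^n$ is bounded in $L^2$. By Nash's inequality, $r^n$ and $g^n$ are bounded in $H^1$, hence in $L^q$ for some $q>2$, and Lemma~\ref{lem:1} applies. The same identity bounds $\int\Delta f^n\,d\rho$ from above. Together with the lower bound on the Hessian, this gives
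\begin{equation}\label{eq:hess}
 \int|D^2f^n|\,d\rho\le C .
\end{equation}
Since $|\kappa_\eps*(z\rho)-zr^n|\le C\eps\,\omega_\eps*\rho$, we have $\int z\cdot\nabla f^n\,d\rho=\int r^nz\cdot\nabla g^n+O(\eps)$. Pairing the residual in \eqref{eq:first} with $x$ therefore yields
\begin{equation}\label{eq:virial}
 \int(2c-x_1\cdot\nabla_1c)\,d\pi^n=\sum_{i\ge2}\lambda_i\int\Big(\frac d2(r_i^n)^2+r_i^n\,z\cdot\nabla a_i^n\Big)+O\big(\eps+\eta_n\|x\|_{L^2(\pi^n)}\big).
\end{equation}
Thus the second moments of $\pi^n$ are bounded. Along a subsequence, $\pi^n\to\pi$ weakly, and $r_i^n$ converges weakly in $H^1$ to the marginal $r_i$ of $\pi$. This convergence is strong in $L^2$ by Rellich's theorem, tightness and the $L^q$ bound. Also $g^n\rightharpoonup f=\lambda(r-\mu)$ in $H^1$.

Step (ii). We prove \eqref{eq:L2}. By \eqref{eq:comm}, for $\chi\in C_c^\infty$ and coordinate indices $\alpha,\beta$,
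\begin{equation}\label{eq:ibp}
 \int\chi\,\partial_\alpha\partial_\beta f^n\,d\rho=-\int\partial_\alpha g^n\,\big(\chi\,\partial_\beta r^n+r^n(\kappa_\eps*\partial_\beta\chi)\big)+O(\delta_n\|\nabla\chi\|_\infty).
\end{equation}
Integrate \eqref{eq:second} against $\pi^n$ with $v_i=\xi_i(x_i)$, and apply \eqref{eq:ibp} to the entries of $\xi\otimes\xi$. Write $\nabla r^n=\nabla a^n+\nabla g^n/\lambda$. All terms converge except $-\lambda^{-1}\int(\xi\cdot\nabla g^n)^2$, which is weakly upper semicontinuous. This gives \eqref{eq:L2}.

Step (iii). We prove \eqref{eq:L1}, for which oscillations of $\nabla f^n$ must be excluded. The functions $u^n=\kappa_\eps*(r^n\partial_\alpha g^n)$ are bounded in $L^1\cap L^p$, where $1/p=1/2+1/q$. By \eqref{eq:hess} and \eqref{eq:ibp}, they satisfy the hypothesis of Lemma~\ref{lem:2}. So they converge in $L^1_{\rm loc}$ to their distributional limit $r\partial_\alpha f$. Since $\|u^n-r^n\partial_\alpha f^n\|_{L^1}\le C\eps\|\nabla r^n\|_{L^2}\|\nabla g^n\|_{L^2}$, we obtain
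\[
 r^n(\nabla f^n-\nabla f)\to0\quad\text{in }L^1_{\rm loc}.
\]
Take $0\le\chi\in C_c^\infty$ and $\zeta\in C_c^\infty(\R^d;\R^d)$, and set $H^n=\chi|\nabla f^n-\zeta|$. These functions are bounded in $L^2$. From $|\nabla f^n|+\eps|D^2f^n|\le C\omega_\eps*|\nabla g^n|$ we get
\[
 \int|H^n-\vartheta_{\tau\eps}*H^n|\,d\rho\le C\tau\Big(1+\int|\nabla g^n|\,(\omega_\eps*\rho)\Big)\le C\tau .
\]
By Lemma~\ref{lem:1}, it follows that $\int H^nd\rho-\int H^nr^n\to0$. Now \eqref{eq:first} gives
\[
 \int\chi(x_i)|\nabla_ic+\zeta(x_i)|\,d\pi\le\int\chi|\nabla f-\zeta|\,r .
\]
Letting $\zeta\to\nabla f$ in $L^2$ proves \eqref{eq:L1}.

Step (iv). By \eqref{eq:L1} and integration by parts, $\pi$ satisfies \eqref{eq:virial} with $r_i,\mu_i$ in place of $r_i^n,a_i^n$ and with no error term. Hence the left side of \eqref{eq:virial} converges to its value at $\pi$. So do the integrals of $x_1\cdot\nabla_1c$ and $|x_1|^2$, because $|x_1|^2$ is uniformly integrable. Thus $\int(c+|x_1|^2)\,d\pi^n\to\int(c+|x_1|^2)\,d\pi$, which gives convergence in $W_2$.
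\end{proof}

\begin{prop}\label{prop:3}
Assume {\rm(A1), (A2)} and {\rm(A4)}, and let $\pi^h\in\mathcal L(\lambda^h)$ along a sequence $h\searrow0$. Then a subsequence converges in $W_2$ to a plan $\pi^0$. Along it, $f_i+w_i|z|^2/2$ converges locally uniformly, up to additive constants, to a convex function $u_i$ for each $i\ge2$, and
\begin{gather}
 \nabla u_i(x_i)=\sum_jw_{ij}x_j\quad\pi^0\text{-a.e.},\label{eq:M1}\\
 \sum_{i\ge2}\langle D^2u_i,\mu_i\,\xi_i\otimes\xi_i\rangle\ge2\sum_{2\le i<j}w_{ij}\int\xi_i(x_i)\cdot\xi_j(x_j)\,d\pi^0,\qquad\xi_i\in C_c^\infty .\label{eq:M2}
\end{gather}
The same holds if the targets depend on $h$ and converge within the convex hull of finitely many densities satisfying {\rm(A2)}.
\end{prop}

\begin{proof}
We omit $h$, and also $i$ where possible.

Step (i). Let $B$ be a ball and let $t>-\lambda\inf_B\mu$ be a constant. We claim that
\begin{equation}\label{eq:kato}
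 \max(f,t)+w_i|z|^2/2\ \text{ is convex on }B.
\end{equation}
Use the single field $\xi_i=\chi e$, with $|e|=1$, in \eqref{eq:L2}. This gives
\begin{equation}\label{eq:one}
 w_i\int r\psi\ge\int\partial_ef\,\partial_e(r\psi)
\end{equation}
for $\psi=\chi^2$, and by approximation for all $0\le\psi\in C_c^\infty$. Summing over a basis yields $\Delta(r^2/2)\ge(\Delta\mu-dw_i/\lambda)r$. So, locally, $r^2$ is at most a constant plus a multiple of the Newtonian potential of a cutoff of $r$. Hence $r\in L^q_{\rm loc}$ implies $r\in L^{2q}_{\rm loc}$, and after finitely many iterations $r$ is locally bounded. Therefore \eqref{eq:one} extends to compactly supported $0\le\psi\in H^1\cap L^\infty$.

We now argue as for Kato's inequality. Let $0\le\chi\in C_c^\infty(B)$ and $\psi=\chi\min\{(f-t)_+/s,1\}/r$. This is admissible because $r$ is bounded below on $B\cap\{f>t\}$. Discard the nonnegative term containing $|\partial_ef|^2$ and let $s\searrow0$. We obtain $w_i\int\chi\ge\int\partial_e\max(f,t)\,\partial_e\chi$, which is \eqref{eq:kato}.

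Step (ii). We show that no mass escapes. Put
\[
 p_i=(f_i)_+,\qquad m_i=\int(r_i-\mu_i)_+,\qquad R_i=(\lambda_im_i)^{1/(d+2)} .
\]
By \eqref{eq:kato}, $p_i+w_i|z|^2/2$ is convex on $\R^d$. So $p_i\ge p_i(z)/2$ on a half-ball of radius $(p_i(z)/w_i)^{1/2}$ centered at $z$. Since $\int p_i=R_i^{d+2}$, we get $p_i\le CR_i^2$, and then $|\nabla p_i|\le CR_i$ by semiconvexity. We claim that
\begin{equation}\label{eq:tight}
 \max_im_iR_i^2\to0 .
\end{equation}

Suppose not. Along a subsequence, the maximum is attained at a fixed $i$ and stays away from zero. Write $m=m_i$ and $R=R_i$. Then $R^{d+4}=\lambda_imR^2\to\infty$. After a further extraction, each $j\notin\{1,i\}$ satisfies $R_j=o(R)$ or $m_j=o(m)$. Indeed, otherwise maximality forces $R_j\asymp R$ and $m_j\asymp m$, so $\lambda_j\asymp\lambda_i$, contrary to (A4).

Since the second moments of the $\mu_j$ are uniformly integrable, we may let $s\to0$ so slowly that $\mu_j(|z|>sR)=o(R^{-2})=o(m)$ for all $j$. Note that $r_j\le\mu_j$ on $\{f_j\le0\}$. By \eqref{eq:L1}, outside a set of $\pi$-measure $o(m)$ we thus have $|x_1|\le sR$, and every $j\ne i$ satisfies $|x_j|\le sR$ or $|\nabla_jc(x)|=o(R)$.

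For such $x$, let $Z=\{j\ne i:|x_j|\le sR\}$. Let $H$ be the function on the vertices that equals $1$ at $i$, vanishes on $Z$, and is harmonic for the weights $w_{jk}$ elsewhere. Then $x_j=H_jx_i+o(R)$ for all $j$. Hence $\nabla_ic(x)=\theta x_i+o(R)$ with $\theta=\sum_{j<k}w_{jk}(H_j-H_k)^2>0$, and there are finitely many possible values of $\theta$. If also $p_i(x_i)>0$, then \eqref{eq:L1} gives $|x_i|\le CR$ and $x_i\cdot\nabla p_i(x_i)\le o(R^2)$.

The measure $p_i/\lambda_i\le r_i$ has mass $m$. So, under the probability density $\tilde p(z)=R^{-2}p_i(Rz)$, the inequalities $|z|\le C$ and $z\cdot\nabla\tilde p\le o(1)$ hold with probability tending to one. The functions $\tilde p$ are uniformly bounded, Lipschitz and semiconvex. A subsequence converges locally uniformly, with gradients converging a.e., to a probability density $p$ with $z\cdot\nabla p\le0$ a.e. On the other hand, $\int(\mu_i-r_i)_+=m>\mu_i(|z|>sR)$, so $p_i$ vanishes somewhere in $\{|z|\le sR\}$. Thus $p(0)=0$, and so $p\equiv0$. This contradiction proves \eqref{eq:tight}.

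Step (iii). By \eqref{eq:tight}, $m_i\to0$, so a subsequence of $\pi^h$ converges weakly to a plan $\pi^0$. Put $b_1=1$ and $b_i=\min(1,\mu_i/r_i)$. By \eqref{eq:L1}, for $i\ge2$,
\[
 \int(1-b_i(x_i))\,x_i\cdot\nabla_ic\,d\pi=-\frac1{\lambda_i}\int p_i\,z\cdot\nabla p_i=\frac d{2\lambda_i}\int p_i^2\le Cm_iR_i^2 .
\]
Hence $2\int c\,d\pi=\sum_i\int b_i(x_i)\,x_i\cdot\nabla_ic\,d\pi+o(1)$. Since $b_ir_i\le\mu_i$, the variables $|b_i(x_i)x_i|^2$ are uniformly integrable. Also $b_i(x_i)\to1$ in probability. It follows first that the second moments are bounded, and then that $\int c\,d\pi\to\int c\,d\pi^0$. So the convergence holds in $W_2$.

Step (iv). Fix a ball $B$ and take $t=-\frac\lambda2\inf_B\mu$. The functions $\max(f,t)/\lambda$ tend to zero in $L^1(B)$, and hence locally uniformly by \eqref{eq:kato}. So on any smaller ball we eventually have $f>t$. There $f+w_i|z|^2/2$ is convex and $r-\mu\to0$ uniformly. By \eqref{eq:L1}, $\int|\nabla f|^2r\le C$, so semiconvexity makes $\nabla f$ locally uniformly bounded.

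Extract the limits $u_i$. The gradients converge a.e., and $r-\mu=f/\lambda\to0$ in $W^{1,\infty}_{\rm loc}$. Thus \eqref{eq:L2} becomes \eqref{eq:M2}. Subgradient inequalities pass to the limit and $u_i$ is differentiable $\mu_i$-a.e., so \eqref{eq:L1} becomes \eqref{eq:M1}. All bounds above are uniform over the convex hull in the last assertion.
\end{proof}

We will use the following theorem of Cordero-Erausquin and Figalli \cite{CF}: the Brenier map between two positive $C^\infty$ probability densities on $\R^d$ is a $C^\infty$ diffeomorphism of $\R^d$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Step (i). We show that $\pi^0=\pi^*$ in Proposition~\ref{prop:3}. Root $G$ at $1$, and let $k'$ denote the parent of $k$. Starting from the leaves, define for $i\ge2$
\begin{equation}\label{eq:Phi}
 \Phi_i(z)=u_i(z)-\sum_{k:\,k'=i}\Phi_k^*(w_{ik}z),
\end{equation}
where $*$ denotes the Legendre transform. We prove by induction that $\Phi_i$ is finite and convex and that $\nabla\Phi_i(x_i)=w_{ii'}x_{i'}$ holds $\pi^0$-a.e.

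Suppose this holds for all strict descendants $k$ of $i$. Then $\nabla\Phi_k/w_{kk'}$ is the Brenier map from $\mu_k$ to $\mu_{k'}$. Since $k'\ne1$, it is a smooth diffeomorphism, and $\Phi_k^*$ is smooth with $\nabla\Phi_k^*(w_{kk'}x_{k'})=x_k$. The formula for $\nabla\Phi_i$ now follows from \eqref{eq:M1}.

For convexity, take any $\xi_i\in C_c^\infty$. Define fields on the descendants of $i$ recursively by
\[
 \xi_k(z)=w_{kk'}\,D^2\Phi_k(z)^{-1}\,\xi_{k'}\big(\nabla\Phi_k(z)/w_{kk'}\big),
\]
and let all other fields vanish. These fields lie in $C_c^\infty$. Substitute \eqref{eq:Phi} into the difference of the two sides of \eqref{eq:M2}. With $A=D^2\Phi_k(x_k)$, each edge $kk'$ below $i$ contributes the $\pi^0$-integral of
\[
 \xi_k\cdot A\xi_k+w_{kk'}^2\,\xi_{k'}\cdot A^{-1}\xi_{k'}-2w_{kk'}\,\xi_k\cdot\xi_{k'}=0 .
\]
What remains is $\langle D^2\Phi_i,\mu_i\,\xi_i\otimes\xi_i\rangle\ge0$. Since $\mu_i$ is smooth and positive, $\Phi_i$ is convex. This completes the induction. So $\pi^0$ couples every edge optimally, and $\pi^0=\pi^*$. Consequently $\sup_{\pi\in\mathcal L(\lambda^h)}W_2(\pi,\pi^*)\to0$ as $h\searrow0$.

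Step (ii). In the norms of \eqref{eq:data}, the mean $\kappa_\eps*\mu_i$ of $a_i^n$ converges to $\mu_i$ by (A2), and the variance is $O(n^{-1}\eps^{-d-2})$. So \eqref{eq:data} holds in probability, and every subsequence has a further subsequence along which it holds almost surely. By Proposition~\ref{prop:2}, the $W_2$ distance from $\pi_y$ to $\mathcal L(\lambda^h)$ tends to zero in probability, uniformly over $\eta_n$-stationary $y$. This proves the first bound in \eqref{eq:main}.

For the second, approximate $T^*$ in $L^2(\mu_1)$ by a Lipschitz map $T$. The functional $\pi\mapsto\|x-T(x_1)\|_{L^2(\pi)}$ is Lipschitz in $W_2$, and $\|T-T^*\|_{L^2(\hat\mu_1)}\to\|T-T^*\|_{L^2(\mu_1)}$ by the law of large numbers. It remains to apply the first bound with a smaller $\delta$.
\end{proof}

\section{Non-convergence result}\label{sec:5}

Write $\mathrm{OPT}$ for the minimal cost of a plan. Under (A1) it equals the infimum \eqref{eq:monge}, by \cite{Pra}.

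\begin{thm}\label{thm:2}
Let $G$ contain a cycle, let $d=2$, and assume {\rm(A3)}. There exist $\mu_1,\ldots,\mu_N$, all as in {\rm(A2)}, and constants $c_0,C,\Lambda>0$ with the following property. If $\min_i\lambda_i\ge\Lambda$, then with probability tending to one as $n\to\infty$, the loss $F$ has a local minimizer $y$ with
\[
 \int c\,d\pi_y\ge\mathrm{OPT}+c_0,\qquad\gamma_\eps(\rho_i,\hat\mu_i)^2\le C/\lambda_i,\quad i\ge2 .
\]
\end{thm}

The idea is to place mass on a closed curve that surrounds a cheaper region $U$. We then minimize $F$ outside $U$ and show that no point touches $\partial U$. The starting point is a symmetric function that is subadditive near the boundary of a triangle but not at its center. Such subadditivity conditions are familiar from the work of Gomory and Johnson \cite{GJ}.

\begin{proof}
Vertex $1$ plays no special role before Step (vi). Until then we relabel so that $1,\ldots,m$ is a shortest cycle of $G$, which has no chords. Put
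\[
 S(x)=\sum_{i<j}w_{ij}\,x_i\cdot x_j,\qquad S_i(x)=\sum_jw_{ij}x_j .
\]
For fixed marginals, minimizing $\int c$ means maximizing $\int S$. Small parameters $\eta,\beta,\delta,\tau$ will be chosen in this order.

Step (i). We construct a function of three variables. Let $q(s)=s(1-s)(1+4(2s-1)^2)$. Choose $\eta<1/6$ such that $q(s)<q(s')$ whenever $0\le s\le2\eta$ and $s<s'\le3/4$. The map $A(s)=s+\delta q(s)/2$ is an increasing bijection of $[0,1]$. Define
\[
 v(t)=-\delta\int_0^tq\circ A^{-1},\qquad g(a)=\frac12(a_1+a_2+a_3-1)^2+\sum_{i=1}^3v(a_i)-v(1),\quad a\in[0,1]^3 .
\]
Let $\Delta=\{s\in[0,1]^3:s_1+s_2+s_3=1\}$, and let $\Sigma$ be the closed curve $\{(A(s_1),A(s_2),A(s_3)):s\in\partial\Delta\}$. We claim that
\begin{equation}\label{eq:g}
 g=0\text{ on }\Sigma,\qquad g>0\text{ on }\{\min_ia_i\le2\eta\}\setminus\Sigma,\qquad g(\tfrac13,\tfrac13,\tfrac13)<0 .
\end{equation}

The function $g(0,t,t')$ is strictly convex in $t'$. Both of its partial derivatives vanish on the arc $(t,t')=(A(s),A(1-s))$, and $g(0,0,1)=0$. So it is nonnegative and vanishes exactly on this arc. Now let $0<a_1\le a_2\le a_3$ with $a_1\le2\eta$. If $a_1+a_2>3/4$, then $g(a)\ge1/128-C\delta>0$. Otherwise, $g(0,a_1+a_2,a_3)\ge0$ gives
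\[
 g(a)\ge v(a_1)+v(a_2)-v(a_1+a_2)=\delta\int_0^{a_1}\big[q(A^{-1}(a_2+t))-q(A^{-1}(t))\big]\,dt>0 .
\]
Finally, $g(\frac13,\frac13,\frac13)=\delta\big(\int_0^1q-3\int_0^{1/3}q\big)+O(\delta^2)=-\delta/81+O(\delta^2)$. This proves \eqref{eq:g}.

Step (ii). We realize $g$ on the cycle. Let $e_i\in\R^2$, $i\le m$, be the unit vector at angle $180^\circ\cdot i/m$. These vectors are pairwise independent, $e_i\cdot e_{i+1}>0$ for $i<m$, and $e_m\cdot e_1<0$. For $\tau\ge0$, consider the points
\begin{equation}\label{eq:param}
 x_1=t_1e_1+\tau b\,e_1^\perp,\qquad x_i=t_ie_i\ \ (2\le i\le m),\qquad x_j=0\ \ (j>m),
\end{equation}
with the convention that $b=0$ if $\tau=0$. Let $\zeta=(t_4,\ldots,t_m,b)$, and fix $D$ so large that $D|\zeta|^2/2-S(x)$ is strictly convex in $\zeta$ for all $\tau\le1$.

The minimum of this function over $\zeta$ is a quadratic form in $(t_1,t_2,t_3)$. For $\tau=0$, the coefficients of $t_1t_2$ and $t_2t_3$ are negative, and that of $t_1t_3$ is positive. When $m>3$, the last sign holds because a positive definite tridiagonal matrix with negative off-diagonal entries has an entrywise positive inverse. The product of the three coefficients is therefore positive. So, for small $\tau$, a rescaling $t_i=\alpha_i(\tau)a_i$, $i\le3$, with continuous nonzero $\alpha_i$ makes all three equal to $1$.

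Let $E$ be the set of points \eqref{eq:param} with $a\in[0,1]^3$. The remaining terms of $g$ and of the quadratic form each depend on one $x_i$ only. Hence there are functions $u_i(x_i)$, with $u_j=0$ for $j>m$, such that
\begin{equation}\label{eq:V}
 V(x):=\sum_iu_i(x_i)-S(x)=g(a)+Q(\zeta-\zeta(a)),\qquad x\in E .
\end{equation}
Here $Q$ is a positive definite form and $\zeta(a)$ is linear, and neither depends on $\delta$. Let $x(a)$ be the point with $\zeta=\zeta(a)$, and let $\Gamma=x(\Sigma)$. The curve $\Gamma$ and the values of $u_i$ along it depend continuously on $\tau\ge0$.

Let $P$ be the plane $\{x(a):a_1+a_2+a_3=1\}$ for $\tau=0$. For each $i\le m$, the linear map
\[
 L_i(x)=\big(x_i\cdot e_i,\ S_i(x)\cdot e_i^\perp\big)
\]
is injective on $P$. To see this, take $v=0$ and $\tau=0$ in \eqref{eq:V}. Then $V$ is a quadratic function minimized on $P$, so on $P$ each $S_k(x)\cdot e_k$ is an affine function of $t_k$. If two points of $P$ have the same $L_i$, they thus have the same $t_i$ and $S_i$. They then have the same $t_{i-1}$ and $t_{i+1}$, with indices modulo $m$, because $e_{i-1}$ and $e_{i+1}$ are independent. The relations for $S_k\cdot e_k$ propagate this equality around the cycle.

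For $\tau>0$, minimality in $b$ gives $x_1\cdot e_1^\perp=\tau^2S_1(x)\cdot e_1^\perp/D$ on $\Gamma$, so $x_1$ determines $L_1(x)$ there. Since $A-\mathrm{id}$ has Lipschitz constant $O(\delta)$, the map $L_1$ is injective on $\Gamma$ for small $\delta$ and $\tau$. Hence $x\mapsto x_1$ is injective on $\Gamma$. This is the only purpose of $\tau$.

Step (iii). We define the forbidden set, which does not depend on $\delta$ or $\tau$:
\[
 U=\Big\{x\in(\R^2)^N:\ \min_{i\le3}\frac{x_i\cdot e_i}{\alpha_i(0)}>\eta,\ \ \dist(x,P)<\beta\Big\}.
\]
It is open and bounded, and $\overline U$ is disjoint from $\Gamma$ and from the diagonal. If $x\in E\setminus\Gamma$ and $V(x)\le0$, then \eqref{eq:g} and \eqref{eq:V} give $\min_ia_i>2\eta$ and $|a_1+a_2+a_3-1|+|\zeta-\zeta(a)|\le C\sqrt\delta$. Therefore
\begin{equation}\label{eq:out}
 V>0\quad\text{on }E\setminus(U\cup\Gamma).
\end{equation}
For nearby $z,z'\in\Gamma$, we thus have $V\ge0$ at $z$ with its $i$th coordinate replaced by $z_i'$, and likewise with $z,z'$ interchanged. This gives
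\begin{equation}\label{eq:incr}
 u_i(z_i')-u_i(z_i)=S_i(z)\cdot(z_i'-z_i)+O(|z-z'|^2).
\end{equation}

Now let $\tau=0$ and $x\in\overline U$. Let $\bar x\in E$ be the orthogonal projection of $x$ onto the subspace \eqref{eq:param}. It lies within $C\beta$ of a point $x(a)$ with $a\in\Delta$ and $\min_ia_i\ge\eta/2$. Also, $\Gamma$ is a perturbation of $x(\partial\Delta)$ of size $O(\delta)$. Since $L_i$ is injective on $P$, the curve $L_i(\Gamma)$ winds around $L_i(\bar x)$, at a distance at least $c_1=c_1(\eta)>0$. It therefore meets both vertical rays from that point. So for each $i\le m$ there is $z^i\in\Gamma$ with
\begin{equation}\label{eq:pin}
 z_i^i=\bar x_i,\qquad\big(S_i(z^i)-S_i(\bar x)\big)\cdot(x_i-\bar x_i)\ge c_1|x_i-\bar x_i| .
\end{equation}

Step (iv). We define a reference plan. Let $\lev(i)$ be the graph distance from $i$ to the cycle, let $R$ be large, and let $e$ range over $(\pm1,0),(0,\pm1)$. Let $\pi^\circ$ be a mixture, with fixed positive weights, of the image on $\Gamma$ of the uniform law on $\partial\Delta$ and of the atoms
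\[
 \big(Re\,1_{\{\lev(i)<l\}}\big)_{i=1}^N,\qquad 1\le l\le\max_i\lev(i).
\]
Denote its marginals by $\mu_i^\circ$. Let $\mathcal M$ be the set of cheapest plans among those with these marginals that vanish on $U$. We claim that $\pi^\circ\in\mathcal M$ and that every $\pi\in\mathcal M$ has the following properties:
\begin{enumerate}
\item[(a)] its support contains $\Gamma$;
\item[(b)] for every $j>m$ and every $e$, it has an atom $z$ with $z_1=Re$, $z_j=0$ and $S_j(z)=\theta Re$, where $\theta$ is at least the smallest edge weight.
\end{enumerate}

To prove this, extend $V$ to the product of the supports of the $\mu_i^\circ$. Put $u_i(Re)=\frac12R^2\sum_{k\le m}w_{ik}$ for $i\le m$, and
\[
 V(x)=\sum_{i\le m}u_i(x_i)-\sum_{i<k\le m}w_{ik}\,x_i\cdot x_k+\sum w_{ij}\big(|x_j|^2-x_i\cdot x_j\big).
\]
The last sum runs over the edges off the cycle, oriented so that $\lev(j)\ge\lev(i)$. Since $V+S$ is a sum of functions of one coordinate, $\int V\,d\pi-\int c\,d\pi$ depends only on the marginals.

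Each term of the last sum vanishes if $x_j\in\{0,x_i\}$, and is at least $w_{ij}R^2/2$ otherwise. If some cycle coordinate equals $Re$, then the first two sums together vanish when all cycle coordinates equal $Re$, and are positive otherwise, for $R$ large. With \eqref{eq:out}, this shows that $V\ge0$ outside $U$. It also shows that a zero of $V$ outside $U$ either lies on $\Gamma$, or has all cycle coordinates equal to some $Re$ and all others in $\{0,Re\}$.

Since $\int V\,d\pi^\circ=0$, we get $\pi^\circ\in\mathcal M$, and every $\pi\in\mathcal M$ is concentrated on these zeros. Now (a) follows from the injectivity of $x_1$ on $\Gamma$. For (b), note that $j$ has a neighbor $i$ of lower level, and $\mu_i^\circ(\{Re\})>\mu_j^\circ(\{Re\})$.

Next, $\pi^\circ$ is not optimal among all plans. First let $\tau=0$ and suppose that it is optimal. Kantorovich duality gives continuous $\tilde u_i$ with $\sum_i\tilde u_i\ge S$ on the product of the supports and with equality on $\Gamma$. These functions also satisfy \eqref{eq:incr}. So each $\tilde u_i-u_i$ is constant along the Lipschitz curve $\Gamma$, and the constants sum to zero. Thus $V\ge0$ on the product of the projections of $\Gamma$. By \eqref{eq:pin}, this product contains $x(\frac13,\frac13,\frac13)$, which contradicts \eqref{eq:g}. Optimal values are continuous in $W_2$, so the excess cost of $\pi^\circ$ stays positive for small $\tau>0$. Denote it by $3c_0$.

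Step (v). Consider families of $n\to\infty$ points outside $U$ whose empirical measures converge weakly to some $\pi\in\mathcal M$. Suppose that each family has a point on $\partial U$. We show that, along a subsequence, permuting coordinates among the points strictly lowers the cost while keeping all points outside $U$.

We may assume that the boundary points converge to some $x\in\partial U$. For $j>m$, property (b) provides an atom $z^j$ of $\pi$ that satisfies \eqref{eq:pin}, if $R$ is large. For $i\le m$, take $z^i$ from Step (iii). Put
\[
 J=\sum_{i=1}^N\big[u_i(z_i^i)+S_i(z^i)\cdot(x_i-z_i^i)\big]-S(x).
\]
With the data for $\tau=0$, expanding $S$ at $\bar x$ and using $|x-\bar x|\le\beta$ gives
\[
 J\ge V(\bar x)+c_1|x-\bar x|-C|x-\bar x|^2\ge V(\bar x)+\frac{c_1}2|x-\bar x| .
\]
The right side is continuous and positive on $\partial U$. Where $\min_ia_i=\eta$, this follows from \eqref{eq:g}. Where $\dist(x,P)=\beta$, it follows from $V(\bar x)\ge C^{-1}\dist(\bar x,P)^2-C\delta$. By compactness, we can fix $\tau>0$, independently of $x$ and $\pi$, so that $J>0$ persists when the $z^i$, $i\le m$, are moved to the points of the perturbed curve with the same parameters.

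Replacing $z_i^i$ by $x_i$ leaves $z^i$ outside $\overline U$. For $i\le m$, this is because the components along $e_1,e_2,e_3$ are almost unchanged. For $i>m$, it is because $|z_1^i|=R$.

Fix $o\in\Gamma$. For each $i\le m$, choose a fine chain $z^i=z^{i,0},z^{i,1},\ldots,z^{i,L}=o$ along $\Gamma$. Shift the $i$th coordinates cyclically: $z^{i,0}$ receives $x_i$, each $z^{i,l}$ receives $z_i^{i,l-1}$, and $x$ receives $o_i$. For $i>m$, exchange the $i$th coordinates of $x$ and $z^i$. These operations turn $x$ into $o$. The function $S$ is affine in each coordinate, and $S(o)=\sum_iu_i(o_i)$. So by \eqref{eq:incr}, the total increase of $S$ tends to $J>0$ as the mesh tends to zero. For a fine mesh, the increase is positive and all modified points lie outside $\overline U$. By (a) and (b), for large $n$ the family contains distinct points arbitrarily close to all of these finitely many auxiliary points. Performing the same exchange on them proves the claim.

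Step (vi). For small $s>0$, let $\pi^s$ be the mixture of $\pi^\circ*\vartheta_s^{\otimes N}$, with weight $1-s$, and of the law of $(Z,\ldots,Z)$ for a standard normal $Z$, with weight $s$. Then $\pi^s(U)=0$, and the marginals $\mu_i$ of $\pi^s$ satisfy (A2).

Let $\mathcal A$ be the closed set of configurations with no point in $U$. Complete each $X_1^\ell$ to a sample from $\pi^s$. The expected penalty of this configuration is $O(n^{-1}\eps^{-2})$, so $\min_{\mathcal A}F\le\int c\,d\pi^s+o(1)$ in probability. Hence minimizers over $\mathcal A$ have bounded second moments and satisfy $\gamma_\eps(\rho_i,\hat\mu_i)^2\le C/\lambda_i$.

We claim that for $s$ small and $\min_i\lambda_i$ large, with probability tending to one, every such minimizer avoids $\partial U$ and has cost at least $\int c\,d\pi^\circ-c_0$. Otherwise there are counterexamples with $s\to0$, $\min_i\lambda_i\to\infty$ and $n\to\infty$, for which $W_2(\hat\mu_i,\mu_i^\circ)\to0$ and $\limsup F\le\int c\,d\pi^\circ$. Any weak limit of their empirical measures has marginals $\mu_i^\circ$, vanishes on $U$, and costs at most $\int c\,d\pi^\circ$. It thus belongs to $\mathcal M$, and the costs converge to $\int c\,d\pi^\circ$. So the counterexamples eventually touch $\partial U$. This contradicts Step (v), because permuting coordinates leaves the penalties unchanged, and relabeling the points restores $y_1^\ell=X_1^\ell$.

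These minimizers lie in the interior of $\mathcal A$, so they are local minimizers of $F$. Finally, $\mathrm{OPT}\le\int c\,d\pi^\circ-2c_0$ for small $s$.
\end{proof}

\begin{rem}
For small $t>0$, the set $\{y\in\mathcal A:F(y)<\min_{\mathcal A}F+t\}$ is open, and no continuous descent path leaves it. So gradient flow from an initial law with full support is trapped with positive probability.
\end{rem}

\section{Convergence result for the barycenter cost}\label{sec:6}

Consider the cost $\sum_{i<j}|x_i-x_j|^2$ treated in \cite{NS}. Under (A1) and (A2) it has a unique optimal plan $\pi^*$, which is induced by a tuple of maps $T^*$ \cite{GS}. The optimal value is $N\min_\nu\sum_iW_2(\nu,\mu_i)^2$, and the minimizer $\bar\nu$ is the barycenter \cite{AC}. Theorem~\ref{thm:2} shows that local training can miss $T^*$ for every $N\ge3$.

We repair the method by passing to a star whose center is forced to have a positive density. Regularizing a barycenter is a known device \cite{BCP}; here it serves to remove local minima. Let $\mathcal C$ be the convex hull of finitely many densities that satisfy (A2) and coincide outside a compact set. Add a coordinate $x_0$, with empirical marginal $\rho_0$, and put
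\[
 F^\star(y,\nu)=\frac12\sum_{i=1}^N\int|x_i-x_0|^2\,d\pi_y+\frac{\lambda_0}2\gamma_\eps(\rho_0,\nu)^2+\sum_{i=2}^N\frac{\lambda_i}2\gamma_\eps(\rho_i,\hat\mu_i)^2,\qquad\nu\in\mathcal C .
\]
Call $(y,\nu)$ stationary if $y$ is $\eta_n$-stationary for $F^\star(\cdot,\nu)$ and $\nu$ minimizes the convex quadratic function $F^\star(y,\cdot)$. Every local minimizer of $F^\star$ is stationary.

\begin{thm}\label{thm:3}
Assume {\rm(A1)--(A4)}, with $\lambda_0$ included in {\rm(A4)}. For every $\delta>0$ there is $\delta'>0$ with the following property. If $\mathcal C$ contains a measure within $W_2$ distance $\delta'$ of $\bar\nu$, then for all small $h$, with probability tending to one as $n\to\infty$, the coordinates $1,\ldots,N$ of every stationary pair satisfy \eqref{eq:main}.
\end{thm}

\begin{rem}
No knowledge of $\bar\nu$ is needed to build $\mathcal C$. As generators one can take $(1-s)\vartheta_s(\cdot-z)+s\mathcal N(0,I)$, where $z\in s\mathbb Z^d$, $|z|\le1/s$ and $s$ is small.
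\end{rem}

\begin{proof}
Since $\mathcal C$ is compact and finite-dimensional, we may assume that $\nu=\nu^n\to\nu^h$ as $n\to\infty$, and then that $\nu^h\to\nu^0$ as $h\searrow0$. Propositions~\ref{prop:2} and \ref{prop:3} apply to the star, with $a_0^n=\kappa_\eps*\nu^n$. By Step (i) of the proof of Theorem~\ref{thm:1}, the limit $\pi^0$ couples $\nu^0$ optimally with each $\mu_i$. By \eqref{eq:Phi}, $u_0=\sum_{i=1}^N\Psi_i$, where each $\Psi_i$ is convex and $\nabla\Psi_i\sharp\nu^0=\mu_i$.

Let $\nu\in\mathcal C$. Optimality of $\nu^n$ gives $\int g_0^n\,\kappa_\eps*(\nu-\nu^n)\le0$, and so $\int f_0\,(\nu-\nu^h)\le0$. The functions $\nu-\nu^h$ have integral zero and are supported in a fixed compact set. Hence $\int(u_0-N|z|^2/2)(\nu-\nu^0)\le0$. By Kantorovich duality,
\[
 \frac12\sum_i\big[W_2(\nu,\mu_i)^2-W_2(\nu^0,\mu_i)^2\big]\ge\sum_i\int\Big(\frac{|z|^2}2-\Psi_i\Big)(\nu-\nu^0)\ge0 .
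\]
Since $\sum_{1\le i<j}|x_i-x_j|^2\le N\sum_i|x_i-x_0|^2$, the law of $(x_1,\ldots,x_N)$ under $\pi^0$ is a plan of cost at most $N\min_{\nu\in\mathcal C}\sum_iW_2(\nu,\mu_i)^2$. This bound tends to the optimal value as $\delta'\to0$. The set of plans is compact in $W_2$ and $\pi^*$ is its unique minimizer, so this law is as close to $\pi^*$ as we wish when $\delta'$ is small. We conclude as in Step (ii) of the proof of Theorem~\ref{thm:1}.
\end{proof}

\end{document}
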